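# Semiparametric tail-index estimation for randomly doubly truncated heavy-tailed data, and the exact gain from a parametric truncation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mancer, Necir and Benchaira proved the asymptotic normality of a tail-index estimator for right-truncated Pareto-type data, when the truncation law is parametric and has the heavier tail. We extend their theorem to two-sided truncation and to arbitrary tail indices. We then find the local asymptotic minimax error, with its exact constant, both with and without the parametric model, and we construct estimators that attain it. This gives necessary and sufficient conditions for the model to bring no first-order gain, and for it to improve the rate of convergence. Under right truncation there is no gain. Under interval sampling the semiparametric estimator beats every nonparametric one by a power of the sample size.

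**Keywords:** Double truncation; Extreme value index; Minimax error; Semiparametric; Tail empirical process.

## 1. Introduction

Let $\mathbf X$ be a positive random variable with continuous distribution function (df) $\mathbf F$. Let $(\mathbf U,\mathbf Y)$, with $0\le \mathbf U<\mathbf Y\le\infty$, be independent of $\mathbf X$ and have law $\mathbf K$. The triple is recorded only if $\mathbf U\le \mathbf X\le \mathbf Y$, an event of probability $p>0$. We condition on the number $n$ of records. The data $(X_i,U_i,Y_i)$ are then independent copies of a triple $(X,U,Y)$ with law
$$p^{-1}\mathbf 1(u\le x\le y)\,d\mathbf F(x)\,d\mathbf K(u,y).$$
This is random double truncation (Efron and Petrosian, 1999). Right truncation is the case $\mathbf U=0$. Interval sampling, $\mathbf Y=\mathbf U+\tau$, arises when a registry keeps only the events that occur between two dates. The df $F^*$ of $X$ satisfies
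$$dF^*=p^{-1}\pi\,d\mathbf F,\qquad \pi(x):=\mathbf P(\mathbf U\le x\le \mathbf Y).$$

Write $\mathcal{RV}(e)$ for the functions regularly varying at infinity with index $e$. We wish to estimate $\gamma_1>0$ when $\overline{\mathbf F}:=1-\mathbf F\in\mathcal{RV}(-1/\gamma_1)$. The usual second-order condition is
$$\lim_{t\to\infty}\frac{\overline{\mathbf F}(tx)/\overline{\mathbf F}(t)-x^{-1/\gamma_1}}{\mathbf A(t)}=x^{-1/\gamma_1}\frac{x^{\rho_1/\gamma_1}-1}{\rho_1\gamma_1},\qquad x>0,\tag{1.1}$$
where $\rho_1<0$ and $\mathbf A$ is eventually of constant sign, with $|\mathbf A|\in\mathcal{RV}(\rho_1/\gamma_1)$. We put $\alpha_1:=1/\gamma_1$. When $\pi\in\mathcal{RV}(-1/\gamma_2)$, we also put $\alpha_2:=1/\gamma_2$ and $\alpha:=\alpha_1+\alpha_2=:1/\gamma$.

For right truncation, Gardes and Stupfler (2015) estimated $\gamma_1$ by combining two Hill estimators. Worms and Worms (2016) and Benchaira et al. (2016a) used product-limit integrals, whose limit theory assumes $\gamma_1<\gamma_2$. Kernel and reduced-bias versions are due to Benchaira et al. (2016b) and Haouas et al. (2019).

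Mancer et al. (2021) assumed a parametric truncation law and replaced the product-limit estimator by that of Wang (1989). For $\gamma_1<\gamma_2$, they obtained a weighted approximation of the tail process and deduced asymptotic normality. Their limit is the same as that of Benchaira et al. (2016a), so the advantage of the parametric model appears only in their simulations. Wang's estimator was extended to double truncation by Moreira and de Uña-Álvarez (2010) and Shen (2010), but we know of no tail-index theory for Pareto-type laws in that setting.

Suppose that $\mathbf K=\mathbf K_\theta$ with $\theta\in\mathbb R^d$. Let $\widehat\theta$ be an estimator of $\theta$, for instance the maximizer of the likelihood of the $(U_i,Y_i)$ given the $X_i$. The weights $1/\pi(X_i)$ have infinite variance when $\gamma_1>\gamma_2$, so we damp them by a power $b\ge0$:
$$H_n(x;\theta):=\frac1n\sum_{i=1}^n\frac{X_i^{-b}\,\mathbf 1(X_i>x)}{\pi_\theta(X_i)}.$$
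The mean of $H_n$ is regularly varying with index $-a$, where $a:=\alpha_1+b$. For integers $k\to\infty$ with $k/n\to0$, this suggests the estimator
$$\widehat\gamma_1(b):=\frac{m_n}{1-b\,m_n},\qquad m_n:=\frac{\sum_{i=1}^k v_i\log(X_{n-i+1:n}/X_{n-k:n})}{\sum_{i=1}^k v_i},\qquad v_i:=\frac{X_{n-i+1:n}^{-b}}{\pi_{\widehat\theta}(X_{n-i+1:n})}.$$
The associated tail process is
$$\mathbf D_n(x):=\sqrt k\left(\frac{H_n(xX_{n-k:n};\widehat\theta)}{H_n(X_{n-k:n};\widehat\theta)}-x^{-a}\right),\qquad x\ge1,$$
and Fubini's theorem gives
$$\sqrt k\,(m_n-1/a)=\int_1^\infty x^{-1}\mathbf D_n(x)\,dx.\tag{1.2}$$
For $\mathbf U=0$ and $b=0$, these are the estimator and the process of Mancer et al. (2021).

We first extend their theorems to this setting. Our main contribution is then to determine the best possible accuracy, with and without a model for $\mathbf K$, and to compare the two. Without a model, we do not even require $\pi$ to be regularly varying.

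Several ideas are borrowed. Power weights were used for complete data by Paulauskas and Vaičiulis (2017), and Necir et al. (2026) use a related damping under strong censoring. For complete data, minimax theory for the tail index goes back to Hall and Welsh (1984) and Drees (2001), and Sasaki and Wang (2022) give intervals that allow for the worst-case bias. The convexity argument behind our optimal estimator is that of Donoho (1994); see also Armstrong and Kolesár (2018). Conditioning on the truncation limits follows Efron and Petrosian (1999). The step that makes our upper and lower bounds meet for an unknown $\mathbf K$ is Lemma 6.2.

Section 2 states the results, and Section 3 applies them to three sampling schemes. The theorems are proved in Section 4, Section 5 concludes, and three lemmas are proved in the Appendix.

## 2. Main results

Our assumptions on the parametric model are the following.

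- $[A1]$ $\pi=\pi_\theta\in\mathcal{RV}(-\alpha_2)$ for some $\alpha_2\ge0$.
- $[A2]$ $\widehat\theta-\theta=O_{\mathbf P}(n^{-1/2})$. For each $\delta>0$ there is a $C$ such that $|\log\pi_{\theta'}(x)-\log\pi_\theta(x)|\le C\|\theta'-\theta\|x^\delta$ for all $\theta'$ near $\theta$ and all $x\ge C$.

The inequality in $[A2]$ is condition $[A3]$ of Mancer et al. (2021), made uniform near $\theta$ as their mean value argument requires. Put $t_k:=F^{*\leftarrow}(1-k/n)$.

**Theorem 2.1.** *Assume (1.1), $[A1]$, $[A2]$ and $\sqrt k\mathbf A(t_k)=O(1)$. Let $b\ge0$ satisfy $\kappa:=2a-\alpha>0$. Then, for $0\le\epsilon<\kappa/2$,*
$$x^\epsilon\big\{\mathbf D_n(x)-\sqrt k\mathbf A(t_k)V(x)\big\}\xrightarrow{\mathcal D}x^\epsilon\,\Gamma(x)\quad\text{in }\ell^\infty[1,\infty),$$
*where, with $W$ a standard Wiener process,*
$$\Gamma(x):=\frac{a}{\sqrt{\alpha\kappa}}\big\{W(x^{-\kappa})-x^{-a}W(1)\big\},\qquad V(x):=\frac{a(1-\rho_1)}{a-\rho_1\alpha_1}\,x^{-a}\,\frac{x^{\rho_1/\gamma_1}-1}{\rho_1\gamma_1}.$$

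**Theorem 2.2.** *If moreover $\sqrt k\mathbf A(t_k)\to\lambda_0$, then*
$$\sqrt k\,(\widehat\gamma_1(b)-\gamma_1)\xrightarrow{\mathcal D}\mathcal N\left(\frac{\lambda_0a^2(1-\rho_1)}{(a-\rho_1\alpha_1)^2},\ \sigma^2(b)\right),\qquad\sigma^2(b):=\gamma_1^4\,\frac{a^4\{a^2+(a-\alpha)^2\}}{\alpha\kappa^3}.$$
*The same holds for $\widehat\gamma_1(\widehat b)$ if $\widehat b=b+O_{\mathbf P}(n^{-1/2})$. The choice $b=\alpha_2$ is always allowed. It is the unique minimizer of the variance, and $\sigma^2(\alpha_2)=\gamma_1^4/\gamma^2$.*

For $\mathbf U=0$ and $b=0$, the condition $\kappa>0$ reads $\gamma_1<\gamma_2$. We then recover the two theorems of Mancer et al. (2021), in weak convergence form.

### The minimax problem

We now estimate $\alpha_1$; errors for $\gamma_1$ are asymptotically $\gamma_1^2$ times as large. Put $Z:=\log X$, and call $J:=[\log U,\log Y]$ the window. A dot denotes a derivative.

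Fix $\beta,B>0$ and $s_0\ge0$. Let $\mathcal F(B)$ be the class of df's for which $\log\mathbf X$ has a positive, locally absolutely continuous density $f$ on $(s_0,\infty)$, with
$$|\dot f(z)/f(z)+\alpha_1|\le\omega(z):=Be^{-\beta z}\quad\text{for a.e. }z>s_0,$$
for some $\alpha_1>0$. Burr and Fréchet laws belong to such classes.

Fix a pair $(\mathbf F,\mathbf K)$ and put $\eta_n:=(\log n)^{-2}$. Our two neighbourhoods of this pair consist of pairs $(\mathbf F',\mathbf K')$ with
$$\mathbf F'\in\mathcal F(B),\qquad |\log(d\mathbf F'/d\mathbf F)(x)|\le\eta_n(1+\log^+x).$$
In the nonparametric neighbourhood $\mathcal N_n^{\rm np}$ we also require $|\log d\mathbf K'/d\mathbf K|\le\eta_n$. In the semiparametric one $\mathcal N_n^{\rm sp}$ we require instead that $\mathbf K'=\mathbf K_{\theta'}$ with $\|\theta'-\theta\|\le\eta_n$. Primes mark quantities computed under $(\mathbf F',\mathbf K')$, and $\bullet$ stands for np or sp.

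The risk of an estimator $T$ at distance $r$ is
$$\mathcal R_n^\bullet(T,r):=\sup_{\mathcal N_n^\bullet}\max\big\{\mathbf P'(T-\alpha_1'\ge r),\ \mathbf P'(T-\alpha_1'\le-r)\big\}.$$
Fix $0<q<1/2$ and let $z_q:=\Phi^{-1}(1-q)$, with $\Phi$ the standard normal df. A risk of at most $q$ means that the interval $T\pm r$ misses on each side with probability at most $q$.

The smallest attainable $r$ comes from a variational problem. Let $\mathcal H(r)$ be the set of Lipschitz functions $h$ on $\mathbb R$ that vanish on some left half-line and satisfy $|\dot h-r|\le\omega$ a.e. Define
$$\mathcal E^{\rm sp}(h):=\operatorname{Var}h(Z),\qquad\mathcal E^{\rm np}(h):=\mathbf E\operatorname{Var}(h(Z)\mid J),\qquad\Delta^\bullet(r):=\inf_{h\in\mathcal H(r)}\mathcal E^\bullet(h)^{1/2}.$$
Let $d_s:=1$ in the sp case and $d_s:=\min\{1,\text{length of }J\cap(s,\infty)\}$ in the np case. Put $I^\bullet(s):=\mathbf E[d_s^2;Z>s]$. We need one further assumption in each case.

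- $[A3]$ $0<I^{\rm np}(s-1)\le C\,I^{\rm np}(s)$ for all large $s$.
- $[A4]$ For each $x$, the map $\theta'\mapsto\pi_{\theta'}(x)$ is continuous at $\theta$. For $\theta',\theta''$ near $\theta$ and $x\ge C$, we have $|\log\pi_{\theta'}(x)-\log\pi_{\theta''}(x)|\le C\|\theta'-\theta''\|\log x$. Finally, $\sqrt n(\widehat\theta-\theta')$ is bounded in probability uniformly over $\mathcal N_n^{\rm sp}$.

### The optimal estimator

Split the sample into three blocks, of sizes $m$, $m$ and $n-2m$, where $m:=\lfloor n/\log n\rfloor$. Write $\iota(z):=z$ and $\mu h:=\int h\,d\mu$. Each sum below runs over the indices of the relevant block for which $Z_i>s$.

1. From the first block, compute the smallest integer $s>s_0$ with $\sum d_{s,i}^2\le e^{2\beta s}$. In the sp case, also compute $\widehat\theta$ from this block. Let $\mu_{i,t}$ be the law on $(s,\infty)$ with density proportional to $e^{-tz}\mathbf 1(z\in J_i)$ in the np case, and to $e^{-tz}\pi_{\widehat\theta}(e^z)$ in the sp case.

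2. From the second block, compute the root $t=\widetilde\alpha>0$ of $\sum(Z_i-\mu_{i,t}\iota)=0$. Put $\mu_i:=\mu_{i,\widetilde\alpha}$.

3. From the third block, form $\langle g,h\rangle:=\sum\operatorname{Cov}_{\mu_i}(g,h)$. Let $\widehat\Delta(r)$ be the minimum of $\langle h,h\rangle^{1/2}$ over the set $\mathcal H_s(r)$ of Lipschitz functions on $[s,\infty)$ with $|\dot h-r|\le\omega$. Let $\widehat r$ solve $\widehat\Delta(\widehat r)=z_q$, let $\widehat h$ be a corresponding minimizer, and set
$$\widehat\alpha_1:=\widetilde\alpha-\frac{\sum\{\widehat h(Z_i)-\mu_i\widehat h\}}{\langle\widehat h,\iota\rangle}.$$

The minimum exists by the Arzelà–Ascoli theorem, since we may take $h(s)=0$. The function $\widehat\Delta$ is convex, vanishes at $0$ and is unbounded if the sum is not empty, so $\widehat r$ is then well defined. If a step is undefined, the output is arbitrary. The construction uses $(\beta,B,s_0,q)$ but not the pair $(\mathbf F,\mathbf K)$.

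**Theorem 2.3.** *Let $\mathbf F\in\mathcal F(B_0)$ for some $B_0<B$. Assume $[A3]$ in the np case, and $[A1]$ and $[A4]$ in the sp case. For large $n$, the equation*
$$\sqrt n\,\Delta^\bullet(r)=z_q$$
*has a unique positive root $r_n^\bullet$. For every $0<\epsilon<1$:*

*(i) $\displaystyle\liminf_{n\to\infty}\ \inf_T\mathcal R_n^\bullet\big(T,(1-\epsilon)r_n^\bullet\big)>q$, where $T$ ranges over all estimators. In the sp case this holds even if $\theta$ is known.*

*(ii) $\displaystyle\limsup_{n\to\infty}\mathcal R_n^\bullet(\widehat\alpha_1,\widehat r)\le q$ and $\displaystyle\sup_{\mathcal N_n^\bullet}\mathbf P'\big(\widehat r>(1+\epsilon)r_n^\bullet\big)\to0$.*

Thus $r_n^\bullet$ is the minimax error, constant included, and $\widehat\alpha_1$ attains it. The ratio $r_n^{\rm np}/r_n^{\rm sp}$ measures the gain from the parametric model.

**Theorem 2.4.** *Let $\mathbf F\in\mathcal F(B)$, and assume $[A1]$ and $[A3]$. Then, as $r\downarrow0$,*
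$$\Delta^{\rm sp}(r)^2\sim\frac{2\beta^2(1+\beta/\alpha)^{\alpha/\beta}}{\alpha^2(\alpha+\beta)(\alpha+2\beta)}\,r^2\,\overline F^*\big((B/r)^{1/\beta}\big).\tag{2.1}$$
*Moreover $r_n^{\rm np}\ge r_n^{\rm sp}$, and:*

*(i) $r_n^{\rm np}/r_n^{\rm sp}\to1$ if and only if $\mathbf P(U>t\mid X>t)\to0$ as $t\to\infty$;*

*(ii) $r_n^{\rm np}/r_n^{\rm sp}\to\infty$ if and only if $\mathbf P(Y>(1+\delta)U\mid X>t)\to0$ as $t\to\infty$, for every $\delta>0$.*

## 3. Examples

**Right truncation.** Let $\mathbf U=0$ and assume $[A1]$. Since $d_s\ge\min(1,Z-s)$, we have $I^{\rm np}(s)\asymp\mathbf P(Z>s)$, so $[A3]$ holds. By Theorem 2.4(i), the nonparametric estimator attains the same minimax constant as if the truncation law were known, for all $\gamma_1$ and $\gamma_2$.

If $\varrho:=\gamma_1/\gamma_2<1$, Theorem 2.2 gives
$$\sigma^2(0)=\frac{\gamma^2(1+\varrho)(1+\varrho^2)}{(1-\varrho)^3},\qquad\frac{\sigma^2(0)}{\sigma^2(\alpha_2)}=\frac{1+\varrho^2}{(1-\varrho^2)^3}.$$
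(The arXiv version of Mancer et al. prints the exponent $3$ in place of $-3$.) For their simulation setting $(\gamma_1,\gamma_2)=(0.6,1.4)$, the ratio is about $2.18$. The bias increases with $b$, however, and it is Theorem 2.3 that balances the two.

**Proportional windows.** Let $\mathbf U$ be Pareto and $\mathbf Y=\tau\mathbf U$ with $\tau>1$. Again $I^{\rm np}(s)\asymp\mathbf P(Z>s)$, so the two rates agree by Lemma 6.3. But $\mathbf P(U>t)\ge\mathbf P(X>\tau t)$, so $r_n^{\rm np}/r_n^{\rm sp}$ does not tend to $1$. The model improves only the constant.

**Interval sampling.** Let $\mathbf Y=\mathbf U+\tau$ and $\mathbf P(\mathbf U>x)=(1+x)^{-\theta}$. Then $\pi_\theta(x)\sim\tau\theta x^{-\theta-1}$, so $[A1]$ holds with $\alpha=\alpha_1+\theta+1$. Also
$$\partial_\theta\log\pi_\theta(x)=1/\theta-\mathbf E[\log(1+U)\mid X=x]=O(\log x),$$
locally uniformly in $\theta$. Given the $X_i$, the variables $\log(1+U_i)$ are independent exponentials restricted to known intervals. The conditional score is therefore monotone, and its slope and variance are of order $n$, uniformly over $\mathcal N_n^{\rm sp}$. Chebyshev's inequality then gives $[A2]$ and $[A4]$ for the conditional maximum likelihood estimator.

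A window near $z$ has length asymptotic to $\tau e^{-z}$. Hence $I^{\rm np}(s)\asymp e^{-(\alpha+2)s}$, and $[A3]$ holds. Lemma 6.3 yields
$$r_n^{\rm sp}\asymp n^{-\beta/(2\beta+\alpha)},\qquad r_n^{\rm np}\asymp n^{-\beta/(2\beta+\alpha+2)}.$$
For $\alpha_1=\beta=\theta=1$, these rates are $n^{-1/5}$ and $n^{-1/7}$. The slower rate binds even an estimator that knows $\mathbf K$ up to a relative error $(\log n)^{-2}$.

## 4. Proof of Theorems

The letter $C$ denotes positive constants that may change from line to line.

### 4.1. Proof of Theorem 2.1

Potter's inequalities give $\int_t^\infty g\,d\mathbf F\sim\alpha_1(\alpha_1-e)^{-1}g(t)\overline{\mathbf F}(t)$ for $g\in\mathcal{RV}(e)$ with $e<\alpha_1$. Put $\phi(x):=x^{-b}/\pi(x)$ and $H(x):=\int_x^\infty\phi\,dF^*$. Then
$$\overline F^*(t)\sim\frac{\alpha_1}{p\alpha}\pi(t)\overline{\mathbf F}(t),\qquad H(t)\sim\frac{\alpha_1}{pa}t^{-b}\overline{\mathbf F}(t),\qquad\int_t^\infty\phi^2dF^*\sim\frac{\alpha_1}{p\kappa}\frac{t^{-2b}\overline{\mathbf F}(t)}{\pi(t)}.\tag{4.1}$$

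*Known $\theta$ and deterministic threshold.* For $x\ge1/2$, let
$$e_n(x):=\sqrt k\,\{H_n(xt_k;\theta)-H(xt_k)\}/H(t_k).$$
This is the empirical process indexed by $f_{n,x}:=\sqrt{k/n}\,\phi\,\mathbf 1_{(xt_k,\infty)}/H(t_k)$. These functions are linearly ordered, so they form a VC class of index 2, with envelope $f_{n,1/2}$. By (4.1), uniformly in $x,y\ge1/2$,
$$\mathbf Ef_{n,x}(X)\to0,\qquad\mathbf E[f_{n,x}(X)f_{n,y}(X)]\to\frac{a^2}{\alpha\kappa}(x\vee y)^{-\kappa}.$$
In the same way, $n^{-\delta/2}\mathbf Ef_{n,1/2}^{2+\delta}(X)=O(k^{-\delta/2})$ for small $\delta>0$.

We use two facts on VC classes of bounded index (van der Vaart and Wellner, 1996, Theorems 2.11.22 and 2.14.1). First, the empirical process converges weakly if the envelopes are bounded in $L^2$ and satisfy Lindeberg's condition, the covariances converge, and the functions are asymptotically $L^2$-equicontinuous on a totally bounded index set. Second, the expected supremum of the process is at most a constant times the $L^2$ norm of the envelope.

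The first fact, with the metric $|x^{-\kappa}-y^{-\kappa}|$, shows that $e_n(x)$ converges weakly to $a(\alpha\kappa)^{-1/2}W(x^{-\kappa})$. The second, with Potter's inequalities, gives $\mathbf E\sup_{x\ge y}|e_n(x)|\le Cy^{-\epsilon'}$ for $\epsilon<\epsilon'<\kappa/2$. Summing over dyadic intervals,
$$\mathbf E\sup_{x\ge y}x^\epsilon|e_n(x)|\le Cy^{\epsilon-\epsilon'}.$$
The convergence therefore also holds with the weight $x^\epsilon$.

*Estimated $\theta$.* Define $\widehat e_n$ like $e_n$, with $H_n(\cdot;\widehat\theta)$ in place of $H_n(\cdot;\theta)$. Since $X_{n:n}=O_{\mathbf P}(n^{2\gamma})$, assumption $[A2]$ with a small $\delta$ gives
$$|\pi_\theta(X_i)/\pi_{\widehat\theta}(X_i)-1|\le O_{\mathbf P}(n^{-1/2})X_i^\delta,\tag{4.2}$$
simultaneously for all $X_i>t_k/2$. We may take $\epsilon+\delta<a$. Then
$$\sup_{x\ge1/2}x^\epsilon|\widehat e_n(x)-e_n(x)|\le\frac{O_{\mathbf P}(\sqrt{k/n})}{nH(t_k)}\sum_{X_i>t_k/2}\Big(\frac{X_i}{t_k}\Big)^\epsilon X_i^\delta\phi(X_i)=O_{\mathbf P}\big(\sqrt{k/n}\,t_k^\delta\big)=o_{\mathbf P}(1).$$

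*Random threshold.* Let $T:=X_{n-k:n}$ and $\xi:=T/t_k$, so that $\xi\to1$ in probability. With $R_t(x):=H(tx)/H(t)$, we have
$$\mathbf D_n(x)=\frac{\widehat e_n(\xi x)-R_T(x)\widehat e_n(\xi)}{H_n(T;\widehat\theta)/H(t_k)}+\sqrt k\,\{R_T(x)-x^{-a}\}.$$
The denominator tends to $1$, and $\sup_{x\ge1}x^\epsilon|R_T(x)-x^{-a}|\to0$, both in probability. The weighted limit of $\widehat e_n$ is continuous and vanishes at infinity. Hence the first term converges to $\Gamma$ with the weight $x^\epsilon$.

For the second term, put $S(x):=\overline{\mathbf F}(tx)/\overline{\mathbf F}(t)$. By Theorem 2.3.9 of de Haan and Ferreira (2006), the error in the limit (1.1) is $o(x^{-\alpha_1+\delta})$ uniformly in $x\ge1$. Integration by parts gives
$$\frac{p\,t^bH(tx)}{\overline{\mathbf F}(t)}=x^{-b}S(x)-b\int_x^\infty y^{-b-1}S(y)\,dy.$$
The right side is linear in $S$ and maps $x^{-e}$ to $e(e+b)^{-1}x^{-e-b}$. Insert the expansion of $S$ and divide by the value at $x=1$. This yields, uniformly in $x\ge1$,
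$$R_t(x)=x^{-a}+\mathbf A(t)\{V(x)+o(x^{-a+\delta})\}.$$
Since $\mathbf A(T)/\mathbf A(t_k)\to1$ in probability, the theorem follows. ∎

### 4.2. Proof of Theorem 2.2

Apply Theorem 2.1, with some $\epsilon>0$, to (1.2). We have
$$\operatorname{Var}\int_1^\infty\frac{\Gamma(x)}x\,dx=\frac{a^2}{\alpha\kappa}\Big(\frac2{\kappa^2}-\frac2{a\kappa}+\frac1{a^2}\Big)=\frac{a^2+(a-\alpha)^2}{\alpha\kappa^3},\qquad\int_1^\infty\frac{V(x)}x\,dx=\frac{\alpha_1^2(1-\rho_1)}{(a-\rho_1\alpha_1)^2}.$$
At $x=1/a$, the map $x\mapsto x/(1-bx)$ has value $\gamma_1$ and derivative $a^2\gamma_1^2$. This gives the limit law.

Replacing $b$ by $\widehat b$ multiplies the weights by $X_i^{b-\widehat b}$, which preserves the bound (4.2). It also changes the last map by $O_{\mathbf P}(n^{-1/2})$, which is negligible.

Finally, $a=(\alpha+\kappa)/2$ implies $a^2\ge\alpha\kappa$. Hence $\sigma^2(b)\ge\gamma_1^4\alpha^2$, with equality exactly when $a=\alpha$. ∎

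### 4.3. Proof of Theorem 2.3

We treat both cases together and drop the superscript. In the np case, let $\mathcal G:=\sigma(J)$ and $u:=\log U$. In the sp case, let $\mathcal G$ be trivial and $u:=-\infty$. With $c$ ranging over $\mathcal G$-measurable variables,
$$\mathcal E(h)=\min_c\mathbf E(h(Z)-c)^2\ \ge\ \mathcal E_s(h):=\min_c\mathbf E[(h(Z)-c)^2;Z>s].$$
Define $\zeta(r)$ by $\omega(\zeta(r))=r$. Lemma 6.3 gives the existence and uniqueness of $r_n$. For a large constant $C_0$, put
$$\zeta_n:=\zeta(r_n),\qquad s_n:=\zeta_n-\beta^{-1}\log\log n,\qquad\lambda:=r_n\log^3n,\qquad M:=C_0\log n.$$
By Lemma 6.3, $r_n$ decreases at least as fast as a power of $n$. By the same lemma and the bound $I(s-1)\le CI(s)$, we have, for $s\in[s_n,\zeta_n]$,
$$\omega(s)\le r_n\log n,\qquad C^{-1}r_n^{-2}\le nI(s)\le r_n^{-2}\log^Cn.$$
Consequently, uniformly in such $s$,
$$\lambda M=o(\eta_n),\qquad\lambda^3nI(s)\to0,\qquad\lambda^2M\sqrt{nI(s)}\to0.\tag{4.3}$$

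The following facts hold uniformly over $\mathcal N_n$. Dominated convergence gives $p'\to p$. Since $f'(z)\le Ce^{-3\alpha_1z/4}$, the moments $\mathbf E'e^{\alpha_1Z/2}$ are bounded, and
$$\mathbf E'[e^{\alpha_1Z/2};Z>M]\le n^{-2}.\tag{4.4}$$
Since $\eta_nM\to0$, on the $\sigma$-field generated by $Z$ and $\mathcal G$ we have
$$d\mathbf P'/d\mathbf P=1+o(1)\quad\text{uniformly on }\{s_n<Z\le M\}.\tag{4.5}$$
In particular, $I'(s)\sim I(s)$ for $s\in[s_n,\zeta_n]$.

**Proof of (i).** Let $r:=(1-\epsilon)r_n$ and $s:=s_n$. As $\Delta(r)/r$ is nondecreasing, there is an $h\in\mathcal H(r)$ with $n\mathcal E(h)\le(1-\epsilon)^2z_q^2+o(1)$. Apply Lemma 6.2 with $L=\zeta_n-s\to\infty$. It provides $y$, $c_y$ and a function $h_y\in\mathcal H(r)$, which is $\lambda$-Lipschitz and vanishes on $(-\infty,y]$. Put
$$\bar c:=c_y\mathbf 1(u\le M),\qquad\psi:=h_y(Z)-\bar c.$$
Then $|\bar c|\le C\lambda M$, and $\bar c=0$ in the sp case.

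The variable $\psi$ vanishes a.s. on $\{Z\le y\}$. On $\{Z>y,\ u\le M\}$, Lemma 6.1(a) gives $|\psi|\le\lambda(Z-u\vee y+Cd_y)$. On $\{u>M\}$ we have $|\psi|\le\lambda Z$. So Lemmas 6.1(a) and 6.2, with (4.3) and (4.4), give
$$n\mathbf E\psi^2\le(1-\epsilon)^2z_q^2+o(1),\qquad n\mathbf E\big[|\psi|^3e^{t|\psi|}\big]\to0\quad\text{for each }t>0.\tag{4.6}$$

Let $g_0(z):=\{\log(f(z)/f(s))+\alpha_1(z-s)\}\mathbf 1(z>s)$, so that $|g_0|\le\omega(s)/\beta$. Define two pairs by
$$d\mathbf F_\pm(x)\propto\exp\{-g_0(\log x)\mp h_y(\log x)\}\,d\mathbf F(x),\qquad d\mathbf K_\pm\propto e^{\pm\bar c}\,d\mathbf K.$$
For $z>s$ we have $|\dot f_\pm/f_\pm+\alpha_1\pm r|=|\dot h_y-r|\le\omega$. For $s_0<z<s$ the left side is at most $(B_0/B+1/\log n)\,\omega$. Hence, for large $n$, $\mathbf F_\pm\in\mathcal F(B)$ with index $\alpha_1\pm r$. Both pairs lie in $\mathcal N_n$ by (4.3), and $\mathbf K_\pm=\mathbf K$ in the sp case.

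The corresponding laws of one observation are $d\mathbf P_\pm\propto e^{\mp\psi}d\mathbf P_0$, where $d\mathbf P_0\propto e^{-g_0(Z)}d\mathbf P$. Since $d\mathbf P_0/d\mathbf P\to1$ uniformly, (4.6) also holds under $\mathbf P_0$. Passing to subsequences, assume that $n\operatorname{Var}_0\psi\to\nu\le(1-\epsilon)^2z_q^2$. Taylor's formula and (4.6) give, for each real $t$,
$$n\log\mathbf E_0e^{t\psi}=tn\mathbf E_0\psi+t^2\nu/2+o(1).$$
Put $\Sigma:=\sum_{i\le n}(\psi_i-\mathbf E_0\psi)$. The last display shows that $\log(d\mathbf P_-^n/d\mathbf P_+^n)=2\Sigma+o(1)$. It also shows, through moment generating functions, that $\Sigma\to\mathcal N(\mp\nu,\nu)$ in law under $\mathbf P_\pm^n$. By the Neyman–Pearson lemma, uniformly in $T$,
$$\mathbf P_+^n(T\le\alpha_1)+\mathbf P_-^n(T>\alpha_1)\ge2\Phi(-\sqrt\nu)-o(1).$$
The left side is at most $2\mathcal R_n(T,r)$, and $\Phi(-\sqrt\nu)\ge\Phi(-(1-\epsilon)z_q)>q$. This proves (i).

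**Proof of (ii).** It suffices to work under an arbitrary sequence of laws $\mathbf P'$ from $\mathcal N_n$. Let $S_j(t):=\sum d_{t,i}^2\mathbf 1(Z_i>t)$, summed over block $j$. This is nonincreasing in $t$, and its variance is at most its mean.

*Step 1: the threshold.* The ratio $\mathbf E'S_1(t)/e^{2\beta t}$ is at least $C^{-1}\log n$ at $t=s_n$. For fixed $L$, it is $O(1/\log n)$ at $t=\lfloor\zeta_n-L\rfloor$. By the inequalities of Chebyshev and Markov, $s\ge s_n$ with probability tending to one, and $\zeta_n-s\to\infty$ in probability. In the sp case, $\mathcal N_n\subset\mathcal N_m$ and $[A4]$ give $\|\widehat\theta-\theta'\|\le n^{-1/2}\log n$ with probability tending to one. We condition on the first block, and treat $s$ and $\widehat\theta$ as deterministic with these properties.

In the sp case we may replace $\pi_{\theta'}$ by $\pi_{\widehat\theta}$ in the law of $Z$ given $Z>s$. Indeed, by $[A4]$ and Lemma 6.1(a), the squared Hellinger distance between the two conditional laws is $O(n^{-1}\log^4n)$. The expected number of exceedances is at most $n^{1-1/C}$. So the joint law of the exceedances changes by $o(1)$ in total variation, and (4.4) and (4.5) remain valid.

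Call the indicators $\mathbf 1(Z_i>s)$, together with the windows in the np case, the design. Given the design, the exceedances are independent, and $Z_i$ has law proportional to $e^{g_1}d\mu_{i,\alpha_1'}$. Here
$$g_1:=\log f'+\alpha_1'\iota,\qquad|\dot g_1|\le\omega,\qquad|\alpha_1'-\alpha_1|\le\eta_n.$$

*Step 2: the pilot estimator.* Let $\Psi(t):=\sum(Z_i-\mu_{i,t}\iota)$, summed over the second block. It is increasing, and by Lemma 6.1(a) its derivative $\sum\operatorname{Var}_{\mu_{i,t}}\iota$ is at least $S_2(s)/C$ near $\alpha_1$. Given the design, Lemma 6.1 shows that $\Psi(\alpha_1')$ has mean $O(\omega(s)S_2(s))$ and variance $O(S_2(s))$. Therefore the root exists with probability tending to one, and
$$\widetilde\alpha-\alpha_1'=O_{\mathbf P'}\big(\omega(s)+S_2(s)^{-1/2}\big)=O_{\mathbf P'}(r_n\log n).$$
We condition on the second block as well, and assume that $|\widetilde\alpha-\alpha_1'|\le r_n\log^2n$. Given the design, an exceedance of the third block then has law proportional to $e^gd\mu_i$, where
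$$g:=g_1+(\widetilde\alpha-\alpha_1')\iota$$
is $\lambda$-Lipschitz on $[s,\infty)$.

*Step 3: the half-length.* Let $r:=(1+\epsilon)r_n$. Every $h\in\mathcal H_s(r)$ is $\lambda$-Lipschitz. Put $Q_i(x,y):=\operatorname{Cov}_{\mu_i}(\mathbf 1_{(x,\infty)},\mathbf 1_{(y,\infty)})$ if $Z_i>s$, and $Q_i:=0$ otherwise. These kernels are independent and identically distributed, take values in $[0,1]$, and satisfy
$$\langle h,h\rangle=\iint\dot h(x)\dot h(y)\sum_iQ_i(x,y)\,dx\,dy.$$
Lemma 6.1(a) gives $\iint\mathbf E'Q_i\le CI(s)$. It also gives $Q_i(x,y)\le Ce^{-\alpha_1(x\vee y-Z_i)/2}$, and hence $\mathbf E'Q_i(x,y)\le Ce^{-\alpha_1(x\vee y)/2}$. Use the Cauchy–Schwarz inequality on $[s,M]^2$ and the last bound elsewhere. By (4.3),
$$\mathbf E'\sup_{h\in\mathcal H_s(r)}\big|\langle h,h\rangle-\mathbf E'\langle h,h\rangle\big|\le\lambda^2\iint\sqrt{n\mathbf E'Q_i}\le C\lambda^2\big\{M\sqrt{nI(s)}+1\big\}\to0.\tag{4.7}$$

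Let $\mu$ be the fitted law attached to a generic exceedance. Its density with respect to the true conditional law is $e^{-g}\mu(e^g)$. By Lemma 6.1(b), this equals $e^{O(\lambda M)}=1+o(1)$ below $M$. Hence, by (4.5), uniformly in $h\in\mathcal H_s(r)$,
$$\mathbf E'\langle h,h\rangle\ge(1-o(1))\,n\,\mathbf E\big[(h(Z)-\mu h)^2;s<Z\le M\big]\ge(1-o(1))\,n\,\mathcal E_s(h)-o(1).$$
The second inequality uses (4.4), the bound $|h(Z)-\mu h|\le\lambda(Z-s+C)$, and the $\mathcal G$-measurability of $\mu h$. Next, Lemma 6.2 with $L=\zeta(r)-s\to\infty$ gives
$$n\mathcal E_s(h)\ge(1-o(1))\,n\Delta(r)^2\ge(1-o(1))(1+\epsilon)^2z_q^2.$$
Together with (4.7), this shows that $\widehat\Delta(r)>z_q$, and so $\widehat r<r$, with probability tending to one.

*Step 4: the coverage.* Condition also on the design of the third block. Then $\widehat h$ and $\widehat r$ are fixed. By Step 3 and (4.3), we may assume that $\widehat h$ is $\lambda$-Lipschitz and that $\lambda^3S_3(s)\to0$. Let $N:=\sum\{\widehat h(Z_i)-\mu_i\widehat h\}$. For each real $t$, Lemma 6.1(b) gives
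$$\log\mathbf E'e^{tN}=\sum\big\{\log\mu_ie^{g+t\widehat h}-\log\mu_ie^g-t\mu_i\widehat h\big\}=t\langle\widehat h,g\rangle+t^2z_q^2/2+o(1).$$
Thus $N=\langle\widehat h,g\rangle+z_q\xi_n$, where $\xi_n\to\mathcal N(0,1)$ in law. With $D:=\langle\widehat h,\iota\rangle$, the pilot error cancels:
$$D(\widehat\alpha_1-\alpha_1')=-\langle\widehat h,g_1\rangle-z_q\xi_n.\tag{4.8}$$

The two functions $\widehat r\iota\pm g_1$ lie in the convex set $\mathcal H_s(\widehat r)$, over which $\widehat h$ is a minimizer. Therefore $\langle\widehat h,\widehat r\iota\pm g_1-\widehat h\rangle\ge0$, that is,
$$|\langle\widehat h,g_1\rangle|\le\widehat rD-z_q^2.$$
In particular $D>0$. By (4.8), $\widehat\alpha_1-\alpha_1'\ge\widehat r$ forces $\xi_n\le-z_q$, and $\widehat\alpha_1-\alpha_1'\le-\widehat r$ forces $\xi_n\ge z_q$. Each of these events for $\xi_n$ has limiting probability $q$. ∎

### 4.4. Proof of Theorem 2.4

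*Formula (2.1).* Let $f^*$ be the density of $Z$ on $(s_0,\infty)$. As $y\to\infty$, we have $f^*(y+x)/\mathbf P(Z>y)\to\alpha e^{-\alpha x}$, and Potter's inequalities justify the passages to the limit below. Put
$$\varphi(x):=x-\Big(\frac1\alpha+\frac1\beta\Big)(1-e^{-\beta x}),\qquad\Theta(x):=\int_x^\infty\varphi(t)\alpha e^{-\alpha t}dt=e^{-\alpha x}\Big(x-\frac{1-e^{-\beta x}}\beta\Big).$$
Then $\Theta\ge0$, $\Theta(0)=0$, and
$$\varsigma:=\int_0^\infty\varphi(x)^2\alpha e^{-\alpha x}dx=\int_0^\infty\dot\varphi\,\Theta\,dx=\frac{2\beta^2}{\alpha^2(\alpha+\beta)(\alpha+2\beta)}.$$
Define $y_r$ by $\omega(y_r)=(1+\beta/\alpha)r$. Let $P_r:=\mathbf P(Z>y_r)$ and $h^*(z):=r\varphi((z-y_r)_+)$. To the right of $y_r$ we have $\dot h^*=r-\omega$. So $h^*\in\mathcal H(r)$, and
$$\Delta^{\rm sp}(r)^2\le\mathbf Eh^*(Z)^2\sim\varsigma r^2P_r.$$

For the reverse bound, let
$$\chi(z):=P_r\,\varphi(z-y_r)\,\alpha e^{-\alpha(z-y_r)}\mathbf 1(z>y_r)/f^*(z).$$
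Then $\mathbf E\chi(Z)=0$ and $\mathbf E\chi(Z)^2\sim\varsigma P_r$. For $h\in\mathcal H(r)$, integration by parts and $\dot h\ge r-\omega$ give
$$\operatorname{Cov}(h(Z),\chi(Z))=P_r\int_0^\infty\dot h(y_r+x)\Theta(x)\,dx\ge\varsigma rP_r.$$
By the Cauchy–Schwarz inequality, $\Delta^{\rm sp}(r)^2\sim\varsigma r^2P_r$. This is (2.1), because $P_r\sim(1+\beta/\alpha)^{\alpha/\beta}\mathbf P(Z>\zeta(r))$.

*A reduction.* Since $\mathcal E^{\rm np}\le\mathcal E^{\rm sp}$, we have $r_n^{\rm np}\ge r_n^{\rm sp}$. Let $\vartheta(r):=\Delta^{\rm np}(r)/\Delta^{\rm sp}(r)\le1$. Then
$$\vartheta(r_n^{\rm np})=\Delta^{\rm sp}(r_n^{\rm sp})/\Delta^{\rm sp}(r_n^{\rm np}).$$
Both functions $\Delta^\bullet$ are increasing, $\Delta^{\rm sp}$ is regularly varying at $0$ with positive index, and $r_{n+1}^{\rm np}\sim r_n^{\rm np}$. Hence $r_n^{\rm np}/r_n^{\rm sp}\to1$ if and only if $\vartheta(r)\to1$ as $r\downarrow0$. Likewise, $r_n^{\rm np}/r_n^{\rm sp}\to\infty$ if and only if $\vartheta(r)\to0$. From now on, $u=\log U$.

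*Assertion (i).* Suppose that $\mathbf P(u>s)=o(\mathbf P(Z>s))$. Fix $L\ge1$, let $s:=\zeta(r)-L$, and take $h\in\mathcal H(r)$. Apply Lemma 6.2 in the np case. Since $c_y=0$ on $\{u\le s\}$,
$$\Delta^{\rm sp}(r)^2\le\mathbf Eh_y(Z)^2\le(1+CL^{-1/2})^2\mathcal E^{\rm np}(h)+(1+e^{\beta L})^2r^2\,\mathbf E[(Z-s)^2;u>s].$$
By the Cauchy–Schwarz inequality, the last expectation is $o(\mathbf P(Z>s))$. So the last term is $o(\Delta^{\rm sp}(r)^2)$. Taking the infimum over $h$, then letting $r\downarrow0$ and $L\to\infty$, we obtain $\vartheta(r)\to1$.

Conversely, suppose that $\vartheta(r)\to1$. Then
$$\mathbf E\big[\mathbf E(h^*(Z)\mid J)^2\big]=\mathbf Eh^*(Z)^2-\mathcal E^{\rm np}(h^*)\le\mathbf Eh^*(Z)^2-\Delta^{\rm np}(r)^2=o(r^2P_r).$$
Let $x_1:=1+1/\alpha+1/\beta$. On $\{u>y_r+x_1\}$ we have $h^*(Z)\ge r$. Hence $\mathbf P(u>y_r+x_1)=o(P_r)$. As $y_r$ takes all large values and $\overline F^*$ is regularly varying, it follows that $\mathbf P(U>t\mid X>t)\to0$.

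*Assertion (ii).* By Lemma 6.3, $\vartheta(r)\to0$ if and only if $I^{\rm np}(s)=o(\mathbf P(Z>s))$. This means that $d_s\to0$ in probability given $Z>s$. The condition in (ii) implies it, because $d_s\le\log(Y/U)$.

Conversely, suppose that $d_s\to0$ in this sense. On $\{u\le s\}$ we have $d_s\ge\min(1,Z-s)$, and $Z-s$ has a conditional exponential limit law. So $\mathbf P(u\le s\mid Z>s)\to0$. On $\{u>s\}$ we have $d_s=\min\{1,\log(Y/U)\}$, which gives the condition in (ii). ∎

## 5. Conclusion

The semiparametric limit theorem holds under double truncation and, after damping the weights, for all tail indices. The value of the parametric model depends on the windows of the largest observations. The model brings nothing at first order under right truncation, improves the constant for proportional windows, and improves the rate under interval sampling.

The optimality results are asymptotic and refer to the two one-sided error probabilities. They require $(\beta,B)$ to be given. We have not studied finite-sample behaviour.

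## 6. Appendix

We use the notation of Section 4.3. Fix constants $c_1,C_1>0$. Consider a law $\mu$ on an interval with left endpoint $v$ and length $\ell\in(0,\infty]$. We call $\mu$ *regular with scale* $d:=\min(1,\ell)$ if its density on that interval is proportional to a function lying between $C_1^{-1}e^{-C_1(z-v)}$ and $C_1e^{-c_1(z-v)}$.

For large $s$, the law of $Z$ given $\mathcal G$ and $Z>s$ is regular, with $v=u\vee s$, scale $d_s$, $c_1=\alpha_1/2$ and a fixed $C_1$. This follows from the definition of $\mathcal F(B)$ and, in the sp case, from Potter's inequalities. For $s\in[s_n,\zeta_n]$, the same holds under $\mathbf P'$, and for $\mu_{i,t}$ with $t$ near $\alpha_1$. In the sp case this uses $[A4]$ and $\eta_ns\to0$.

**Lemma 6.1.** *Let $\mu$ be regular with scale $d$. The following bounds hold with $C$ depending only on $c_1$ and $C_1$.*

*(a) For $j=2,3,4$ and all $x$,*
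$$\int(z-v)^je^{c_1(z-v)/2}d\mu(z)\le Cd^2,\qquad\operatorname{Var}_\mu\iota\ge d^2/C,\qquad\mu(x,\infty)\le Ce^{-c_1(x-v)}.$$

*(b) Let $g$ be $\lambda$-Lipschitz with $\lambda\le c_1/2$, and let $d\mu^g\propto e^gd\mu$. Then*
$$|\log\mu e^g-g(v)|\le C\lambda,\qquad|\mu^g\iota-\mu\iota|\le C\lambda d^2,\qquad\big|\log\mu e^g-\mu g-\tfrac12\operatorname{Var}_\mu g\big|\le C\lambda^3d^2.$$

*Proof.* The normalizing integral is at least $d/C$, so the density is at most $(C/d)e^{-c_1(z-v)}$. Integration gives the two upper bounds in (a). A density bounded by $C/d$ has variance at least $d^2/(12C^2)$, which gives the lower bound.

For (b), assume that $g(v)=0$, so that $|g(z)|\le\lambda(z-v)$. The laws $\mu^{tg}$, $0\le t\le1$, are regular with scale $d$ and common constants. The first and third derivatives of $t\mapsto\log\mu e^{tg}$ are the mean and the third central moment of $g$ under $\mu^{tg}$. The derivative of $t\mapsto\mu^{tg}\iota$ is the covariance of $\iota$ and $g$ under $\mu^{tg}$. By (a), these three quantities are $O(\lambda)$, $O(\lambda^3d^2)$ and $O(\lambda d^2)$. Taylor's formula completes the proof. ∎

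The next lemma shows that conditioning on $Z>s$ loses almost nothing when $s$ lies well below $\zeta(r)$. In the np case it holds for every law $\mathbf K$.

**Lemma 6.2.** *Let $s$ be large, $L\ge1$, $s+L\le\zeta(r)$ and $h\in\mathcal H_s(r)$. Put $c:=\mathbf E[h(Z)\mid\mathcal G,Z>s]$. There is a $y\in(s,s+L)$ such that*
$$h_y(z):=h(z\vee y)-h(y)\quad\text{and}\quad c_y:=(c-h(y))\mathbf 1(u\ge y)$$
*satisfy $h_y\in\mathcal H(r)$ and*
$$\Delta(r)\le\|h_y(Z)-c_y\|_2\le(1+CL^{-1/2})\,\mathcal E_s(h)^{1/2}.$$
*The constant $C$ does not depend on $s$, $L$, $r$ or $h$.*

*Proof.* For $y\le\zeta(r)$ we have $\omega\ge r$ on $(-\infty,y]$. So $h_y\in\mathcal H(r)$, and the first inequality follows. Almost surely,
$$h_y(Z)-c_y=(h(Z)-c)\mathbf 1(Z>y)+(c-h(y))\mathbf 1(u<y<Z).$$
The first term has norm at most $\mathcal E_s(h)^{1/2}$.

Let $f_{\mathcal G}$ be the conditional density of $Z$ given $\mathcal G$. For $z\ge y>u\vee s$ we have $f_{\mathcal G}(z)\le Ce^{-\alpha_1(z-y)/2}f_{\mathcal G}(y)$. Therefore $\mathbf P(u<y<Z\mid\mathcal G)\le Cf_{\mathcal G}(y)$, and
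$$\int_s^{s+L}\mathbf E[(c-h(y))^2;u<y<Z]\,dy\le C\,\mathbf E\int_s^\infty(c-h(y))^2f_{\mathcal G}(y)\,dy=C\,\mathcal E_s(h).$$
So, for some $y\in(s,s+L)$, the second term has squared norm at most $C\mathcal E_s(h)/L$. ∎

**Lemma 6.3.** *Let $\mathbf F\in\mathcal F(B)$. Assume $[A3]$ in the np case and $[A1]$ in the sp case. Then $\Delta$ is convex on $[0,\infty)$, $\Delta(r)/r$ is nondecreasing, and*
$$\Delta(r)^2\asymp r^2I(\zeta(r))\quad\text{as }r\downarrow0.$$
*For large $n$ the root $r_n$ exists and is unique. Moreover $nr_n^2I(\zeta_n)\asymp1$, $\zeta_n\asymp\log n$ and $r_{n+1}\sim r_n$.*

*Proof.* The set $\{(h,r):h\in\mathcal H(r)\}$ is convex and contains $(0,0)$, and $\mathcal E^{1/2}$ is a seminorm. This gives the first two claims.

In both cases $I(s-1)\le CI(s)$ for large $s$. Write $\zeta=\zeta(r)$. Taking $h(z)=r(z-\zeta)_+$ and $c=r(u-\zeta)_+$, Lemma 6.1(a) gives
$$\Delta(r)^2\le r^2\,\mathbf E[(Z-u\vee\zeta)^2;Z>\zeta]\le Cr^2I(\zeta).$$
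Conversely, every $h\in\mathcal H(r)$ satisfies $\dot h\ge r/2$ to the right of $\zeta^+:=\zeta+\beta^{-1}\log2$. A variance is half the mean squared difference of two independent copies. Hence
$$\mathcal E(h)\ge\mathcal E_{\zeta^+}(h)\ge\frac{r^2}4\,\mathcal E_{\zeta^+}(\iota)\ge\frac{r^2I(\zeta^+)}C\ge\frac{r^2I(\zeta)}C.$$
So $\Delta$ is continuous and strictly increasing. Thus $r_n$ exists, is unique, and satisfies $nr_n^2I(\zeta_n)\asymp1$.

Since $r_n=Be^{-\beta\zeta_n}$ and $e^{-Cs}\le I(s)\le1$ for large $s$, we get $\zeta_n\asymp\log n$. Finally,
$$1\le r_n/r_{n+1}\le\Delta(r_n)/\Delta(r_{n+1})=\sqrt{1+1/n}.\qquad∎$$

## References

Armstrong, T.B., Kolesár, M., 2018. Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Benchaira, S., Meraghni, D., Necir, A., 2016a. Tail product-limit process for truncated data with application to extreme value index estimation. *Extremes* 19, 219–251.

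Benchaira, S., Meraghni, D., Necir, A., 2016b. Kernel estimation of the tail index of a right-truncated Pareto-type distribution. *Statist. Probab. Lett.* 119, 186–193.

Donoho, D.L., 1994. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Drees, H., 2001. Minimax risk bounds in extreme value theory. *Ann. Statist.* 29, 266–294.

Efron, B., Petrosian, V., 1999. Nonparametric methods for doubly truncated data. *J. Amer. Statist. Assoc.* 94, 824–834.

Gardes, L., Stupfler, G., 2015. Estimating extreme quantiles under random truncation. *TEST* 24, 207–227.

de Haan, L., Ferreira, A., 2006. *Extreme Value Theory: An Introduction.* Springer.

Hall, P., Welsh, A.H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.

Haouas, N., Necir, A., Brahimi, B., 2019. Estimating the second-order parameter of regular variation and bias reduction in tail index estimation under random truncation. *J. Stat. Theory Pract.* 13; arXiv:1610.00094.

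Mancer, S., Necir, A., Benchaira, S., 2021. Semiparametric tail-index estimation for randomly right-truncated heavy-tailed data. arXiv:2106.01004; *Arab J. Math. Sci.*, doi:10.1108/AJMS-02-2022-0033.

Moreira, C., de Uña-Álvarez, J., 2010. A semiparametric estimator of survival for doubly truncated data. *Stat. Med.* 29, 3147–3159.

Necir, A., Guesmia, N.E., Meraghni, D., 2026. Weighted and truncated tail index estimation under random censoring: a unified full-range framework. arXiv:2605.13650.

Paulauskas, V., Vaičiulis, M., 2017. A class of new tail index estimators. *Ann. Inst. Statist. Math.* 69, 461–487.

Sasaki, Y., Wang, Y., 2022. On uniform confidence intervals for the tail index and the extreme quantile. arXiv:2210.05074.

Shen, P.-S., 2010. Semiparametric analysis of doubly truncated data. *Comm. Statist. Theory Methods* 39, 3178–3190.

van der Vaart, A.W., Wellner, J.A., 1996. *Weak Convergence and Empirical Processes.* Springer.

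Wang, M.-C., 1989. A semiparametric model for randomly truncated data. *J. Amer. Statist. Assoc.* 84, 742–748.

Worms, J., Worms, R., 2016. A Lynden-Bell integral estimator for extremes of randomly truncated data. *Statist. Probab. Lett.* 109, 106–117.
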